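\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Limits of Self-organization in Heterogeneous Platoons:\\ Transient Amplification at Small Time Headway}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies how much a self-organizing platoon can amplify the leader's motion while its vehicles are still agreeing on a group model. We consider the linear, unsaturated closed loop of Liu et al., with delay-free feedforward of the desired acceleration and small time headway $h$. The worst case is taken over all platoon lengths and over vehicles in a compact convex set of stable parameters with nonempty interior. Under nearest-neighbor average consensus with gain $\mu$, the $L_2$ and $L_\infty$ gains are at least of order $\exp(c/(\mu h^3))$. For $\mu\le h^{-2}$, this exponent is sharp in $L_2$ up to a constant factor. We then consider all protocols that preserve an engine constant, or a pair of gains, shared by all vehicles within $t/\Delta$ hops at time $t$. As $h\to0$ with $\Delta/h$ fixed, the best gain in this class tends to one if $\Delta<h$ and diverges if $\Delta>h$. For $\Delta\ge2h$, the logarithm of the best $L_2$ gain has order $(\Delta/h)\log(1/h)$, which is attained by averaging over a growing window.
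\end{abstract}

\section{Introduction}

Cooperative adaptive cruise control (CACC) aims at short time headways without loss of string stability, that is, without amplifying the leader's motion along the platoon. In the standard design each vehicle receives the desired acceleration of its predecessor. With identical vehicles and ideal communication, this design is string stable at every positive headway \cite{ploeg11,ploeg14}. With different vehicles the property may fail, and time-invariant heterogeneous strings have been analyzed in \cite{shaw,wang,rodonyi}. One remedy is to change the feedforward signal so that the spacing error is decoupled from the predecessor \cite{lefeber,wijnbergen}; see \cite{huisman,wen} for recent robust and adaptive versions. Another remedy is the \emph{self-organization} of Liu, Mair, Yang, Baldi, Frasca and Althoff \cite{liu}, which builds on \cite{baldi}. It keeps the standard law and lets each vehicle emulate a group model that is computed online by consensus.

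In \cite{liu}, string stability is deduced from the homogeneous limit of the consensus. This leaves open the response to a maneuver that starts before the limit is reached. Known impossibility results do not settle the question. They concern time-invariant formations \cite{seiler,middleton}, or identical controllers, possibly nonlinear and time-varying, without time headway \cite{farnam}. A self-organizing platoon is time-varying, has positive headway, and converges to a string stable platoon. We know of no lower bound on its transient amplification.

This work gives such lower bounds, and shows by upper bounds that their exponents have the right order. All results concern the linear closed loop of \cite{liu} at small headway $h$, in the worst case over lengths and over a parameter set satisfying Assumption~\ref{ass}. The contributions are as follows.
\begin{itemize}
\item[a)] For nearest-neighbor average consensus with gain $\mu$, we construct platoons whose energy and peak amplification is at least of order $\exp(c/(\mu h^3))$. Keeping the amplification bounded therefore requires $\mu$ to grow at least like $h^{-3}$.
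\item[b)] We show that, for $\mu\le h^{-2}$, the exponent $1/(\mu h^3)$ is sharp for the $L_2$ gain.
\item[c)] We prove a lower bound for every protocol that respects local agreement within $t/\Delta$ hops (Definition~\ref{def}), provided $\Delta>h$. The protocol may be nonlinear, discontinuous and dependent on the motion.
\item[d)] We give two designs in this class. For $\Delta\ge2h$, the first attains the order of the exponent in c) for the $L_2$ gain, and it reaches the group model of \cite{liu} in finite time. For a fixed ratio $\Delta/h<1$, the second has gain tending to one. Thus $\Delta=h$ is a threshold.
\end{itemize}

Sec.~\ref{sec:sys} introduces the model and the problems. Sec.~\ref{sec:cons} analyzes average consensus, and Sec.~\ref{sec:local} analyzes local protocols. Sec.~\ref{sec:num} gives a numerical example, and Sec.~\ref{sec:concl} concludes.

\section{CACC system structure and amplification mechanism}\label{sec:sys}

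Vehicles are indexed by $i=1,\dots,M$, and vehicle $1$ leads. All signals are deviations from a steady cruise, and all initial states are zero. We write $D=d/dt$, and $F(D)$ for the causal filter with transfer function $F(s)$. The norm of $L_p[0,\infty)$ is $\|\cdot\|_p$.

\subsection{Baseline and homogenizing inputs}

Vehicle $i$ has position $q_i$, acceleration $a_i$, engine constant $\tau_i$ and gains $K_{p_i},K_{d_i}$. In \cite{liu}, it adds the term $(1-\tau_i/\bar\tau_i)(a_i-u_i)$ to its baseline input $u_i$, and it replaces its gains by $\bar K_{p_i},\bar K_{d_i}$. The barred quantities depend on time and form its current estimate of the group model. The resulting closed loop is
\begin{equation}\label{eq:loop}
\begin{aligned}
&\ddot q_i=a_i,\qquad \bar\tau_i\dot a_i=u_i-a_i,\qquad h\dot u_1=u_0-u_1,\\
&h\dot u_i=u_{i-1}-u_i+\bar K_{p_i}e_i+\bar K_{d_i}\dot e_i,\qquad e_i=q_{i-1}-q_i-h\dot q_i\qquad(i\ge2),
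\end{aligned}
\end{equation}
where $u_0$ is the leader's command and $e_i$ is the spacing error.

\subsection{Self-organization protocols}

Following \cite{liu}, we use the coordinates $\theta_i=(\tau_i,K_{p_i}\tau_i,K_{d_i})$ and $\bar\theta_i=(\bar\tau_i,\bar K_{p_i}\bar\tau_i,\bar K_{d_i})$, in which the Routh--Hurwitz conditions are linear.

\begin{assumption}\label{ass}
All $\theta_i$ belong to a fixed compact convex set $\Theta\subset\mathbb R^3$ with nonempty interior, on which $\tau>0$ and $0<K_p\tau<K_d$.
\end{assumption}

The set $\Theta$ may be arbitrarily small. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Theta$ and may change from line to line.

A \emph{protocol} is a causal rule that produces measurable estimates $\bar\theta_i(t)\in\Theta$ and a solution of \eqref{eq:loop} for all $t\ge0$. The protocol of \cite{liu}, with nearest-neighbor links and a common gain $\mu>0$, is the \emph{average consensus}
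\begin{equation}\label{eq:cons}
\dot{\bar\theta}_i=\mu\sum_{1\le l\le M,\ |l-i|=1}(\bar\theta_l-\bar\theta_i),\qquad \bar\theta_i(0)=\theta_i .
\end{equation}
We also study the following class.

\begin{definition}\label{def}
Let $\Delta>0$. A protocol is \emph{$\Delta$-local} if the following holds for every $i$ and $t$. If all vehicles $l$ with $|l-i|\le t/\Delta$ have the same engine constant, then $\bar\tau_i(t)$ equals that constant. If they all have the same pair of gains, then $(\bar K_{p_i}(t),\bar K_{d_i}(t))$ equals that pair.
\end{definition}

For example, suppose that parameters are relayed by one hop every $\Delta$ seconds. Any rule that returns a convex combination of the parameters known to the vehicle is then $\Delta$-local. This covers sampled averaging, weighted averaging and electing one vehicle as the model. The definition excludes a group model imposed a priori. It also excludes \eqref{eq:cons}, whose influence spreads instantly, so the two cases need separate proofs.

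\subsection{Propagation across one link}

By the definition of $e_i$,
\begin{equation}\label{eq:link}
(1+hD)a_i=a_{i-1}-\ddot e_i .
\end{equation}

\begin{proposition}\label{prop:link}
Let $i\ge2$ and $\eta_i=\bar\tau_i-\bar\tau_{i-1}$. On any interval where $\bar\tau_i$ is Lipschitz,
\begin{equation}\label{eq:err}
\bar\tau_i\dddot e_i+\ddot e_i+\bar K_{d_i}\dot e_i+\bar K_{p_i}e_i=\eta_i\dot a_{i-1}+h\dot{\bar\tau}_i\dot a_i .
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] If $\bar\tau_{i-1}$ and $\bar\tau_i$ equal the same constant on $[0,T]$, then $(1+hD)a_i=a_{i-1}$ on $[0,T]$, whatever the gains.
\item[(b)] If $(\bar K_{p_i},\bar K_{d_i})$ equals a constant $(k,d)$ on $[0,T]$, then the signals $\zeta_l=u_l+kq_l+d\dot q_l$ satisfy $(1+hD)\zeta_i=\zeta_{i-1}$ on $[0,T]$, whatever the engine constants.
\end{itemize}
\end{proposition}

\begin{proof}
From $u_i=a_i+\bar\tau_i\dot a_i$ and \eqref{eq:link},
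\[
(1+hD)u_i=(a_{i-1}-\ddot e_i)+\bar\tau_i(\dot a_{i-1}-\dddot e_i)+h\dot{\bar\tau}_i\dot a_i .
\]
Comparison with \eqref{eq:loop}, where $u_{i-1}=a_{i-1}+\bar\tau_{i-1}\dot a_{i-1}$, gives \eqref{eq:err}. In case (a), equation \eqref{eq:err} has zero forcing and zero initial data, so $e_i=0$. In case (b), add $(k+dD)(1+hD)q_i$ to both sides of $(1+hD)u_i=u_{i-1}+(k+dD)e_i$.
\end{proof}

Fix an interior point $(\tau_*,k\tau_*,d_*)$ of $\Theta$. In all our examples every vehicle has $K_{p_i}=k$. Put
\begin{equation}\label{eq:P}
\omega=\sqrt k,\qquad P_{\tau,d}(s)=\tau s^3+s^2+ds+k,\qquad\text{so that}\quad P_{\tau,d}(j\omega)=j\omega(d-k\tau).
\end{equation}
If the parameters are frozen, \eqref{eq:link} and \eqref{eq:err} give the usual heterogeneous transfer function $\Gamma_i$ from $a_{i-1}$ to $a_i$. At the frequency $\omega$ it reads
\begin{equation}\label{eq:frozen}
\Gamma_i(j\omega)=\frac{1+\beta_i}{1+jh\omega},\qquad \beta_i=\frac{k(\tau_i-\tau_{i-1})}{K_{d_i}-k\tau_i}.
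\end{equation}
The sum of the $\beta_i$ is a discrete line integral of the form $k\,d\tau/(K_d-k\tau)$, which is not exact. Hence a sequence of vehicles that goes around a loop in the $(\tau,K_d)$ plane can amplify, even if neighbors are almost identical.

\subsection{Problem formulation}

For $p\in\{2,\infty\}$, the \emph{gain} of a protocol at headway $h$ is
\[
G_p=\sup\frac{\|a_i\|_{L_p[0,T]}}{\|u_0\|_{L_p[0,T]}},
\]
where the supremum is over $M$, over $\theta_1,\dots,\theta_M\in\Theta$, over $i\le M$, over $T>0$ and over nonzero $u_0\in L_p[0,T]$. A homogeneous platoon has $a_i=(1+\tau D)^{-1}(1+hD)^{-i}u_0$, which has gain one. All protocols considered here leave such a platoon unchanged, so $G_p\ge1$.

\underline{\emph{Amplification Problem 1}} (average consensus): Determine how the gain of \eqref{eq:cons} depends on $h$ and $\mu$.

\underline{\emph{Amplification Problem 2}} (best protocol): Determine the infimum $G_p^\star(h,\Delta)$ of $G_p$ over all $\Delta$-local protocols.

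\section{Amplification while converging to a group behavior}\label{sec:cons}

This section addresses Problem 1. We first record two standard facts about \eqref{eq:cons}, and then prove the lower and upper bounds.

\subsection{Preliminaries on consensus dynamics}

\begin{proposition}\label{prop:heat}
Under \eqref{eq:cons}, the profile $\cos(\pi r(i-\frac12)/M)$, with $r$ an integer, decays at the rate $2\mu(1-\cos(\pi r/M))$. For all initial data in $\Theta$ and all $t>0$,
\[
\bar\theta_i(t)\in\Theta,\qquad |\bar\theta_i(t)-\bar\theta_{i-1}(t)|\le C\min\{1,(\mu t)^{-1/2}\},\qquad |\dot{\bar\theta}_i(t)|\le C/t .
\]
\end{proposition}

\begin{proof}
The first claim follows by substitution. For the others, extend the data to $\mathbb Z$ by reflections about $\frac12$ and $M+\frac12$. Then $\bar\theta_i(t)=\sum_{l,r}\varpi_l\varpi_r\theta_{i+l-r}$, where $\varpi$ is the Poisson distribution with mean $\mu t$. This is a convex combination. By the Cauchy--Schwarz inequality,
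\[
\sum_l|\varpi_l-\varpi_{l-1}|=\sum_l\varpi_l\,|1-l/(\mu t)|\le(\mu t)^{-1/2}.
\]
This bounds the first differences of $\bar\theta$. Placing one difference on each Poisson factor bounds the second differences by $C/(\mu t)$, and \eqref{eq:cons} gives the last claim.
\end{proof}

\subsection{Lower bound}

The scaling can be anticipated from \eqref{eq:frozen}. A loop made of $\ell$ vehicles gains a constant factor and loses a factor of about $\exp(kh^2\ell/2)$, so $\ell$ can be of order $h^{-2}$. Consensus erases such a pattern in a time of order $\ell^2/\mu$, while a wave crosses one loop in time $h\ell$. The wave can therefore cross about $1/(\mu h^3)$ loops. The proof follows a wave packet through the time-varying system. Wave packets are a classical way to exhibit transient growth \cite{trefethen}; here they must be controlled over an exponentially large amplification.

\begin{theorem}\label{thm:low}
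Under Assumption~\ref{ass}, there are $c,C,h_0>0$ such that, for all $h\le h_0$, $\mu>0$ and $p\in\{2,\infty\}$, the closed loop \eqref{eq:loop}, \eqref{eq:cons} satisfies
\[
\log G_p\ge\frac{c}{\mu h^3}-C .
\]
\end{theorem}

\begin{proof}
We choose a small $\rho$, then a small $\epsilon\le\rho$, and then $h_0$. Until these choices are completed in Step 5, constants do not depend on $\rho$ or $\epsilon$. The closed loop is linear in $u_0$, so we may use complex signals. Taking a real or imaginary part loses at most a factor of two.

\emph{Step 1: the platoon.} Set
\[
\ell=\lfloor\epsilon/h^2\rfloor,\qquad n=\lfloor\epsilon\ell/(\mu h)\rfloor,\qquad M=n\ell,\qquad T=hM,\qquad b=n/T=1/(h\ell).
\]
For small $h_0$ we have $1/\ell\le\epsilon$, $b\le\epsilon$ and $n\ge\epsilon^2/(2\mu h^3)-1$. It suffices to bound $\log G_p$ below by a positive multiple of $n$, minus a constant. Since $G_p\ge1$, we may assume $n\ge1/\epsilon$.

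Let $y(\varsigma)=\cos(\pi n\varsigma)$ and $z(\varsigma)=-\cos(\pi(n+1)\varsigma)$, with values $y_i,z_i$ at $\varsigma=(i-\frac12)/M$. Take
\[
\tau_i=\tau_*+\rho y_i/k,\qquad K_{p_i}=k,\qquad K_{d_i}=d_*+\rho z_i .
\]
These parameters lie in $\Theta$ for small $\rho$. By Proposition~\ref{prop:heat}, $\bar K_{p_i}=k$, $\bar\tau_i=\tau_*+\tilde\tau_i$ and $\bar K_{d_i}=d_*+\tilde d_i$, where
\[
\tilde\tau_i=\rho e^{-\lambda t}y_i/k,\qquad \tilde d_i=\rho e^{-\lambda't}z_i,\qquad 0\le\lambda\le\lambda'\le40\mu/\ell^2 .
\]
It follows that
\begin{equation}\label{eq:small}
\lambda'T\le40\epsilon,\qquad \lambda'\le40\epsilon,\qquad h\lambda'\le40\epsilon/\ell,\qquad |\eta_i(0)|\le C\rho/\ell .
\end{equation}

\emph{Step 2: a priori bounds.} Extend signals by zero to $t<0$, and take derivatives on the whole real line. Let $\nabla=D-j\omega$. We use three norms:
\[
\|x\|=\|x\|_2,\qquad \|x\|_{\rm f}=\max_{0\le r\le n}b^{-r}\|\nabla^rx\|,\qquad \|x\|_{\rm t}=\|e^{bt/2}x\| .
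\]
Write $P_*=P_{\tau_*,d_*}$. In each of the three norms:
\begin{itemize}
\item the filters $D^r/P_*(D)$, $r\le3$, have norm at most $C$, because $P_*$ is Hurwitz and $b$ is small;
\item the filter $(1+hD)^{-1}$ has norm at most $(1-hb/2)^{-1}\le e^{1/\ell}$;
\item multiplication by $e^{-\lambda t}$ or $e^{-\lambda't}$ has norm at most $2$.
\end{itemize}
For the last claim in the norm $\|\cdot\|_{\rm f}$, use $\nabla^r(e^{-\lambda t}x)=e^{-\lambda t}(\nabla-\lambda)^rx$ and $(1+\lambda/b)^n\le e^{\lambda T}$.

Fix $i\ge2$ and write $x=a_{i-1}$. Equation \eqref{eq:err} is equivalent to
\begin{equation}\label{eq:pert}
P_*(D)e_i=D\big[\eta_ix-\tilde\tau_i\ddot e_i+h\dot{\bar\tau}_ia_i\big]-\tilde d_i\dot e_i+\dot{\bar\tau}_i\ddot e_i-\dot\eta_ix-h\ddot{\bar\tau}_ia_i .
\end{equation}
Substitute $a_i=(1+hD)^{-1}(x-\ddot e_i)$, and apply $D/P_*(D)$ and $D^2/P_*(D)$. For $w=(\dot e_i,\ddot e_i)$ this gives an equation $w=\mathcal Aw+\mathcal Bx$ with causal linear operators. By \eqref{eq:small}, in each of the three norms,
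\[
\|\mathcal A\|\le C\rho\le\tfrac12,\qquad \|\mathcal B\|\le C/\ell .
\]
By causality, $\mathcal A$ is also a contraction on $L_2[0,t]$ for every $t$. So the actual solution is the Neumann series $w=(I-\mathcal A)^{-1}\mathcal Bx$. With \eqref{eq:link}, we conclude that each norm of $a_i$ is at most $e^{C/\ell}$ times the same norm of $a_{i-1}$.

\emph{Step 3: the wave packet stays localized.} Let the leader move with
\[
a_1=e^{j\omega t}\chi,\qquad \chi=(1+D/b)^{-n}\mathbf 1_{[0,T]} .
\]
This motion is produced by $u_0=(1+hD)(a_1+\bar\tau_1\dot a_1)$. Since $\|D^r\chi\|_p\le(2b)^rT^{1/p}$ for $r\le2$, we have
\begin{equation}\label{eq:input}
\|u_0\|_p\le CT^{1/p}.
\end{equation}
The function $\chi$ is nonnegative, with $\int\chi=T$ and $\int t\chi=3T^2/2$. Thus $\int_0^{3T}\chi\ge T/2$, and $\|a_1\|^2\ge T/12$. Also $\|a_1\|_{\rm f}\le\sqrt T$ and $\|a_1\|_{\rm t}\le2^ne^{n/2}\sqrt T$. Since $M/\ell=n$, Step 2 gives a constant $C_0$ with
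\[
\|a_i\|_{\rm f}\le e^{C_0n}\sqrt T,\qquad \|a_i\|_{\rm t}\le e^{C_0n}\sqrt T\qquad(1\le i\le M).
\]
Suppose that $x$ is one of the $a_i$ and that
\begin{equation}\label{eq:hyp}
\|x\|\ge e^{-n}\sqrt T .
\end{equation}
H\"older's inequality in the frequency domain gives
\begin{equation}\label{eq:freq}
\|\nabla x\|\le\|x\|^{1-1/n}\|\nabla^nx\|^{1/n}\le e^{C_0+1}b\|x\|\le C\epsilon\|x\| .
\end{equation}
With $T'=(2C_0+4)T$, the weighted norm gives
\begin{equation}\label{eq:tail}
\|x\|_{L_2[T',\infty)}\le e^{-bT'/2}\|x\|_{\rm t}\le e^{-n}\|x\|\le\epsilon\|x\| .
\end{equation}
Together with \eqref{eq:small}, this yields
\begin{equation}\label{eq:time}
\|(1-e^{-\lambda t})x\|+\|(1-e^{-\lambda't})x\|\le C\epsilon\|x\| .
\end{equation}

\emph{Step 4: the gain of one link.} Suppose that $x=a_{i-1}$ satisfies \eqref{eq:hyp}. With $\beta_i$ from \eqref{eq:frozen}, put $w^\circ=(j\omega/k,-1)\beta_ix$, and note that $|\beta_i|\le C\rho/\ell$. We claim that
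\begin{equation}\label{eq:res}
\|w^\circ-\mathcal Aw^\circ-\mathcal Bx\|\le C\epsilon\|x\|/\ell .
\end{equation}
By \eqref{eq:small}, the terms of \eqref{eq:pert} that contain $\dot{\bar\tau}_i$, $\ddot{\bar\tau}_i$ or $\dot\eta_i$ already obey this bound. Each remaining term of $\mathcal Aw^\circ+\mathcal Bx$ is a scalar of size $O(1/\ell)$ times $F(D)(e^{-\lambda t}x)$ or $F(D)(e^{-\lambda't}x)$, with $F=s^r/P_*$ and $r\le3$. Such an $F$ is bounded and Lipschitz on the imaginary axis. By \eqref{eq:freq} and \eqref{eq:time}, these signals differ from $F(j\omega)x$ by at most $C\epsilon\|x\|$. After this replacement the terms cancel $w^\circ$ exactly, because \eqref{eq:P} gives $P_{\tau_i,K_{d_i}}(j\omega)\,\beta_i/k=j\omega\,\eta_i(0)$. This proves \eqref{eq:res}.

Since $\|\mathcal A\|\le\frac12$, we obtain $\|\ddot e_i+\beta_ix\|\le C\epsilon\|x\|/\ell$. Moreover, by Plancherel's identity and \eqref{eq:freq},
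\[
\|(1+hD)^{-1}x\|^2\ge\|x\|^2-h^2\|Dx\|^2\ge(1-Ch^2)\|x\|^2 .
\]
Using \eqref{eq:link}, $h^2\le\epsilon/\ell$ and $\beta_i^2\le C\epsilon/\ell$, we get
\begin{equation}\label{eq:step}
\log\frac{\|a_i\|}{\|a_{i-1}\|}\ge\beta_i-\frac{C\epsilon}{\ell}.
\end{equation}
The right side is at least $-C\rho/\ell$. By induction on $i$, we have $\|a_i\|\ge e^{-C\rho n}\sqrt{T/12}\ge e^{-n}\sqrt T$ for small $\rho$. So \eqref{eq:hyp} and \eqref{eq:step} hold along the whole platoon.

\emph{Step 5: summation.} Let $m_*=d_*-k\tau_*>0$. Then $\beta_i=\rho(y_i-y_{i-1})/(m_*+\rho(z_i-y_i))$. The total variation of $y$ on $[0,1]$ is $2n$, so
\[
\sum_{i=2}^M\beta_i=\frac{\rho}{m_*}(y_M-y_1)+\frac{\rho^2}{m_*^2}\sum_{i=2}^M(y_i-z_i)(y_i-y_{i-1})+O(\rho^3n).
\]
The functions $y$ and $z$ vary by $O(1/\ell)$ on an interval of length $1/M$. Hence the last sum differs by $O(n/\ell)$ from
\[
\int_0^1(y-z)\,y'\,d\varsigma=n-\frac{n}{2n+1}.
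\]
Since $1/\ell\le\epsilon$ and $1\le\epsilon n$, summing \eqref{eq:step} gives
\[
\log\frac{\|a_M\|}{\|a_1\|}\ge\Big(\frac{\rho^2}{m_*^2}-C\rho^3-C\epsilon\Big)n\ge\frac{\rho^2n}{2m_*^2},
\]
once $\rho$ and then $\epsilon$ are small enough. By \eqref{eq:tail}, $\|a_M\|_{L_2[0,T']}\ge\|a_M\|/2$. Therefore $\|a_M\|_{L_p[0,T']}\ge ce^{cn}T^{1/p}$ for both values of $p$. Comparison with \eqref{eq:input} completes the proof.
\end{proof}

\begin{remark}[Acceleration limits]
In \cite{liu}, the leader is restricted to the tightest acceleration limit in the platoon. Theorem~\ref{thm:low} shows that this does not keep the followers away from their limits while consensus is running. Even if all limits equal a known $a_{\max}$, a command bounded by $Ce^{-c/(\mu h^3)}a_{\max}$ can drive the unsaturated platoon to that limit. The motion after saturation is not analyzed here.
\end{remark}

\subsection{Sharpness of the exponent}

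The next estimate is stated for general parameter trajectories, because it is used again in Sec.~\ref{sec:local}.

\begin{proposition}\label{prop:up}
Let $h\le1$, and let $\gamma:(0,\infty)\to(0,1]$ be locally Lipschitz, nonincreasing and convergent to zero. Suppose that a protocol produces locally Lipschitz estimates with $|\bar\theta_i-\bar\theta_{i-1}|\le B\gamma(t)$ and $|\dot{\bar\theta}_i|\le B/t$. Put $\delta(t)=\gamma(t)+h/t$. There are $c_0\in(0,1)$ and $C$, depending only on $\Theta$ and $B$, such that
\[
\log G_2\le C\log\frac2h+\frac Ch\int_h^{T_0}\delta(t)\,dt,\qquad\text{where }\delta(T_0)=c_0h^2 .
\]
\end{proposition}

\begin{proof}
Constants in this proof may depend on $B$. By causality, we may set $u_0=0$ after the horizon of interest, and we normalize $\|u_0\|_2=1$. The hypotheses pass to the first $i$ vehicles, so it suffices to bound $\|a_M\|_2$. From \eqref{eq:loop},
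\begin{equation}\label{eq:eng}
\tfrac{d}{dt}a_i^2\le Cu_i^2-ca_i^2,\qquad \dot a_i^2\le C(u_i^2+a_i^2).
\end{equation}
Since $\|u_1\|_2\le1$, the quantities $\|a_1\|_2$, $\|\dot a_1\|_2$ and $\|a_1\|_\infty$ are at most $C$.

\emph{Error storage.} Let $\xi_i=(e_i,\dot e_i,\ddot e_i)$, and let $\Phi_i$ be the transition matrix of the unforced equation \eqref{eq:err}. We use the standard argument for slowly varying systems \cite{desoer}. The frozen system is Hurwitz on the compact set $\Theta$, so it has a quadratic Lyapunov function that is smooth in $\theta$. As $|\dot{\bar\theta}_i|\le B/t$, this function decays at a fixed rate after a fixed time. Before that time, the coefficients are bounded. Hence $|\Phi_i(t',t)|\le Ce^{-c(t'-t)}$ for $t'\ge t\ge0$. The function $V_i(t)=\int_t^\infty|\Phi_i(t',t)\xi_i(t)|^2dt'$ therefore satisfies
\begin{equation}\label{eq:V}
c|\xi_i|^2\le V_i\le C|\xi_i|^2,\qquad \dot V_i\le-\tfrac12|\xi_i|^2+C\delta^2(\dot a_{i-1}^2+\dot a_i^2).
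\end{equation}

\emph{The interval $[0,h]$.} Let $x_1=(a_1,u_1)$, $x_i=(e_i,\dot q_{i-1}-\dot q_i,a_i,u_i)$ and $E_0=\sum_i|x_i|^2$. By \eqref{eq:loop}, $\dot E_0\le(C/h)(E_0+u_0^2)$. Thus $E_0\le C/h$ on $[0,h]$. Note also that $|\xi_i|\le C(|x_{i-1}|+|x_i|)$.

\emph{The interval $[h,T_0]$.} Here $\delta\le2$, and $\delta(h)\ge1$. Squaring the equations for $u_i+h\dot u_i$ gives
\[
h\tfrac d{dt}u_1^2+u_1^2\le u_0^2,\qquad h\tfrac d{dt}u_i^2+u_i^2\le(1+\delta)u_{i-1}^2+C|\xi_i|^2/\delta\quad(i\ge2).
\]
Define
\[
E_1=\sum_{i=1}^M\big(hu_i^2+C_2\delta a_i^2\big)+\frac{C_1}{\delta}\sum_{i=2}^MV_i .
\]
Choose $C_1$ so that \eqref{eq:V} absorbs the terms $|\xi_i|^2/\delta$. Then choose $C_2$ so that \eqref{eq:eng} absorbs the resulting terms $\delta a_i^2$. Since $\dot\delta\le0$ and $\sum_iu_i^2\le E_1/h$, summation over $i$ gives
\[
\dot E_1+u_M^2\le u_0^2+\big(C\delta/h-\dot\delta/\delta\big)E_1 .
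\]
We have $E_1(h)\le C/h$ and $\delta(h)/\delta(T_0)\le2/(c_0h^2)$. Gronwall's inequality and \eqref{eq:eng} now give
\begin{equation}\label{eq:Q}
E_1(T_0)+\int_0^{T_0}a_M^2\le Q:=\frac{C}{c_0h^{3}}\exp\Big(\frac Ch\int_h^{T_0}\delta\Big).
\end{equation}

\emph{The interval $[T_0,\infty)$.} Squaring \eqref{eq:link} gives
\[
a_i^2+h^2\dot a_i^2+\tfrac d{dt}\big(ha_i^2+2a_{i-1}\dot e_i\big)=a_{i-1}^2+2\dot a_{i-1}\dot e_i+\ddot e_i^2\le a_{i-1}^2+\tfrac{h^2}{4}\dot a_{i-1}^2+\tfrac{5}{h^2}|\xi_i|^2 .
\]
Choose $C_3\ge10$ with $C_3V_i\ge|\xi_i|^2$, and define
\[
E_2=\sum_{i=2}^M\big(ha_i^2+2a_{i-1}\dot e_i+C_3h^{-2}V_i\big).
\]
The inequality $2|a_{i-1}\dot e_i|\le ha_{i-1}^2+|\xi_i|^2/h$ shows that $E_2\ge-ha_1^2$. Since $\delta\le c_0h^2$ on this interval, we can fix $c_0$ so that the forcing in \eqref{eq:V}, multiplied by $C_3h^{-2}$, is at most $\frac{h^2}4(\dot a_{i-1}^2+\dot a_i^2)$. Summation over $i$ gives
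\[
\dot E_2+a_M^2\le a_1^2+\tfrac{h^2}{2}\dot a_1^2 .
\]
By \eqref{eq:Q}, $E_2(T_0)\le Ch^{-2}Q$. Integrating, we obtain $\|a_M\|_2^2\le Ch^{-2}Q$, which is the claim.
\end{proof}

\begin{theorem}\label{thm:up}
Under Assumption~\ref{ass}, for all $h\le1$ and $\mu>0$, the closed loop \eqref{eq:loop}, \eqref{eq:cons} satisfies
\[
\log G_2\le\frac{C}{\mu h^3}+C\log\frac2h .
\]
In particular, for sufficiently small $h$ and all $\mu\le h^{-2}$, we have $c/(\mu h^3)\le\log G_2\le C/(\mu h^3)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:heat}, we may apply Proposition~\ref{prop:up} with $\gamma=\min\{1,(\mu t)^{-1/2}\}$. Then $T_0\le C(\mu^{-1}h^{-4}+h^{-1})$, and
\[
\frac1h\int_h^{T_0}\delta\le\frac2h\sqrt{\frac{T_0}{\mu}}+\log\frac{T_0}{h}\le\frac{C}{\mu h^3}+C\log\frac2h .
\]
If $\mu\le h^{-2}$, then $1/(\mu h^3)\ge1/h$. For small $h$, this absorbs the additive terms here and in Theorem~\ref{thm:low}.
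\end{proof}

\section{Limits and designs for local self-organization}\label{sec:local}

We turn to Problem 2, which asks how much can be gained by replacing average consensus with a better protocol.

\subsection{Lower bound for all local protocols}

As in locality lower bounds for distributed algorithms \cite{linial}, we arrange that the vehicles see too little of the platoon before the wave reaches them. We use four vehicle types, all with $K_p=k$. Choose $\tau^-<\tau^+$ and $d^-<d^+$ near $\tau_*$ and $d_*$, so that the following values of $(\tau,K_d)$ give points of $\Theta$:
\begin{equation}\label{eq:types}
\text{type }0:(\tau^-,d^-),\quad \text{type }1:(\tau^+,d^-),\quad \text{type }2:(\tau^+,d^+),\quad \text{type }3:(\tau^-,d^+).
\end{equation}
Cyclically consecutive types share either the gains or the engine constant. Proposition~\ref{prop:link} will then determine the transfer across each boundary, regardless of what the protocol does there. Let $P^{(r)}$ be the polynomial \eqref{eq:P} of type $r\bmod4$, and set
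\begin{equation}\label{eq:g}
g=\frac{P^{(0)}P^{(2)}}{P^{(1)}P^{(3)}}(j\omega)=1+\frac{k(\tau^+-\tau^-)(d^+-d^-)}{(d^--k\tau^+)(d^+-k\tau^-)}>1 .
\end{equation}

\begin{theorem}\label{thm:all}
Under Assumption~\ref{ass}, there are $c,C,h_0>0$ such that, for all $h\le h_0$, $\Delta>h$ and $p\in\{2,\infty\}$, every $\Delta$-local protocol for \eqref{eq:loop} satisfies
\[
\log G_p\ge c\,\frac{\log(1/h)}{\Lambda}-C,\qquad \Lambda=\log\frac{\Delta+h}{\Delta-h}.
\]
\end{theorem}

\begin{proof}
Set
\[
N=\Big\lfloor\frac{\log(1/h)}{56\Lambda}\Big\rfloor,\qquad N'=N+\lceil\log(1/h)\rceil,\qquad W=C_1N' .
\]
The constant $C_1\ge1$ is chosen in Step 4, and $h_0$ is chosen after it. Until then, constants do not depend on $C_1$. We must show $\log G_p\ge cN-C$. We may assume $N\ge1$ and $G_p\le e^N$.

\emph{Step 1: the platoon.} For integers $i\ge0$, define
\[
T_i=W+hi,\qquad \psi_i=\Lambda^{-1}\log(T_i/W).
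\]
Since $W\Lambda\ge N\Lambda\ge\log(1/h)/112$, for small $h$ we have
\[
0<\psi_i-\psi_{i-1}\le h/(W\Lambda)\le\tfrac12 .
\]
Place vehicle $i$ in block $\lfloor\psi_i/6\rfloor$, and give block $r$ the type $r\bmod4$. Let $i_0=1$. For $r\ge1$, let $i_r$ be the first index with $\psi_i\ge6r+3$. The platoon ends at $M=i_{4N}$. Then $\psi_M\le28N$, so for small $h_0$
\begin{equation}\label{eq:size}
T_M\le Wh^{-1/2},\qquad M\le Wh^{-3/2},\qquad h^2M\le\min\{1,k^{-1}\log g\}\,N .
\end{equation}

If $|l-i|\le T_i/\Delta$, then $|T_l/T_i-1|\le h/\Delta$, and so $|\psi_l-\psi_i|\le1$. Hence every vehicle $l$ within distance $T_i/\Delta$ of $i$ or of $i-1$ has $|\psi_l-\psi_i|\le\frac32$. For $i_{r-1}<i\le i_r$, all these vehicles belong to blocks $r-1$ and $r$. They all belong to block $r-1$ if $i=i_{r-1}+1$, and to block $r$ if $i=i_r$. All vehicles within distance $T_1/\Delta$ of the leader belong to block $0$.

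\emph{Step 2: exact propagation up to time $T_i$.} Let $\phi_0=u_0$. For odd $r$ and $i_{r-1}<i<i_r$, let $d$ be the derivative gain shared by blocks $r-1$ and $r$, and put
\[
\phi_i=\frac{D^2}{P^{(r-1)}(D)}\,\zeta_i=\frac{D^2}{P^{(r-1)}(D)}\,u_i+\frac{k+dD}{P^{(r-1)}(D)}\,a_i .
\]
For all other $i\ge1$, put $\phi_i=a_i$. Define $F_i(s)=1/(1+hs)$, with the exceptions
\[
F_1=\frac{1}{(1+hs)(1+\tau^-s)},\qquad F_{i_r}=\frac{P^{(r-1)}}{(1+hs)P^{(r)}}\quad(r\text{ odd}).
\]
We claim that
\begin{equation}\label{eq:R}
R_i:=\phi_i-F_i(D)\phi_{i-1}\quad\text{vanishes on }[0,T_i].
\end{equation}
For $i=1$, this holds because $\bar\tau_1=\tau^-$ on $[0,T_1]$. Now let $i_{r-1}<i\le i_r$. If $r$ is even, the two blocks share their engine constant. Step 1, Definition~\ref{def} and Proposition~\ref{prop:link}(a) then give \eqref{eq:R}. If $r$ is odd, the two blocks share their gains, and Proposition~\ref{prop:link}(b) gives $(1+hD)\zeta_i=\zeta_{i-1}$ on $[0,T_i]$. This is \eqref{eq:R} for the interior links. At the first link, vehicle $i-1$ keeps its engine constant on $[0,T_i]$, so $\zeta_{i-1}=P^{(r-1)}(D)q_{i-1}$ there. At the last link, $\zeta_i=P^{(r)}(D)q_i$ on $[0,T_i]$ for the same reason. So \eqref{eq:R} holds at these two links as well.

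\emph{Step 3: later actions of the protocol arrive too late.} Take $u_0(t)=\cos\omega t$ on $[0,2\pi N'/\omega]$, and $u_0=0$ afterwards. Let $\tilde a=F_M(D)\cdots F_1(D)u_0$. Since $\phi_M=a_M$,
\begin{equation}\label{eq:duh}
a_M-\tilde a=\sum_{i=1}^MF_M(D)\cdots F_{i+1}(D)R_i .
\end{equation}
We first bound $R_i$ in the norm $\|x\|_*=\|(1+t)^{-3}x\|_p$. The weight is decreasing, so the norm of a causal convolution is at most the total variation of its kernel. The assumption $G_p\le e^N$ gives $\|a_i\|_p\le e^N\|u_0\|_p$. Integrating once and twice gives $\|e_i\|_*+\|\dot e_i\|_*\le Ce^N\|u_0\|_p$. By \eqref{eq:loop}, $\|u_i\|_*\le\|u_{i-1}\|_*+Ce^N\|u_0\|_p$. Thus $u_i$, $\phi_i$ and $R_i$ all have norm at most $CMe^N\|u_0\|_p\le C^{N'}M$.

Fix $\alpha\in(0,\frac12]$ such that the roots of $1+\tau^-s$ and of all $P^{(r)}$ have real part less than $-\alpha$. Write $|x|_\sigma=\int_0^\infty e^{-\sigma t}|x(t)|\,dt$. By \eqref{eq:R} and H\"older's inequality,
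\begin{equation}\label{eq:Rb}
|R_i|_\alpha\le C^{N'}M(1+T_M)^3e^{-\alpha T_i}.
\end{equation}
For $\sigma=\pm\alpha$, the filter $(1+hD)^{-1}$ has norm $(1+h\sigma)^{-1}\le e^{-\sigma h+h^2}$ with respect to $|\cdot|_\sigma$. The $F_i$ contain $2N+1$ other factors in total, each of norm at most $C$. Since $h^2M\le N$,
\begin{equation}\label{eq:prop}
|F_M(D)\cdots F_{i+1}(D)x|_\sigma\le C^Ne^{-\sigma h(M-i)}|x|_\sigma\qquad(0\le i\le M,\ \sigma=\pm\alpha).
\end{equation}
Combining \eqref{eq:size} and \eqref{eq:duh}--\eqref{eq:prop}, we find
\[
|a_M-\tilde a|_\alpha\le C^{N'}W^5e^{-\alpha(hM+W)},\qquad |\tilde a|_{\pm\alpha}\le C^{N'}e^{\mp\alpha hM}.
\]
For the window $J=\{t\ge0:|t-hM|\le W/2\}$, these bounds imply
\begin{equation}\label{eq:win}
\int_J|a_M-\tilde a|+\int_{[0,\infty)\setminus J}|\tilde a|\le C^{N'}W^5e^{-\alpha W/2}.
\end{equation}

\emph{Step 4: amplification.} The Fourier transform of $u_0$ at $\omega$ equals $\pi N'/\omega$. By \eqref{eq:g} and \eqref{eq:size},
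\[
\int_0^\infty|\tilde a|\ge\frac{\pi N'}{\omega}\prod_{i=1}^M|F_i(j\omega)|\ge cN'g^Ne^{-kh^2M/2}\ge c_1N'g^{N/2}
\]
for a constant $c_1>0$. As $C_1\to\infty$, the right side of \eqref{eq:win} tends to zero uniformly in $N'\ge1$. Fix $C_1$ so that it is at most $c_1/2$. Then $\int_J|a_M|\ge c_1N'g^{N/2}/2$. The window $J$ has length at most $C_1N'$, and $\|u_0\|_p\le C(N')^{1/p}$. H\"older's inequality gives $G_p\ge cg^{N/2}$, as required.
\end{proof}

\subsection{Designs on the two sides of the threshold}

Both designs below relay parameters between nearest neighbors once every $\Delta$ seconds. Both return convex combinations of parameters from within $t/\Delta$ hops, so both are $\Delta$-local.

\emph{Window strategy.} In each round, a vehicle forwards the last triple received from either side to the opposite side, starting with its own. At time $r\Delta$, vehicle $i$ thus knows the mean $\theta_i^{(r)}$ of all $\theta_l$ with $|l-i|\le r$ and $1\le l\le M$. It sets $\bar\theta_i=\theta_i$ on $[0,\Delta]$. On $[(r+1)\Delta,(r+2)\Delta]$, it moves $\bar\theta_i$ linearly from $\theta_i^{(r)}$ to $\theta_i^{(r+1)}$. From time $M\Delta$ on, every vehicle uses the platoon average, which is the group model of \cite{liu}.

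\emph{Leader strategy.} Vehicle $i$ uses $\theta_i$ until time $t_i=(i-1)\Delta$, and $\theta_1$ from then on.

\begin{theorem}\label{thm:design}
Under Assumption~\ref{ass}, the following hold for \eqref{eq:loop}.
\begin{itemize}
\item[(a)] If $h\le1$ and $\Delta\ge h$, the window strategy satisfies $\log G_2\le C(\Delta/h)\log(2/h)$.
\item[(b)] For each $\kappa\in(0,1)$ there are $C_\kappa,h_\kappa>0$ such that, if $h\le h_\kappa$ and $\Delta\le\kappa h$, the leader strategy satisfies $G_p\le1+C_\kappa\sqrt h$ for $p\in\{2,\infty\}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Compare the window of $\theta_i^{(r)}$ with that of $\theta_{i-1}^{(r)}$ or $\theta_i^{(r+1)}$. If $r\ge M-1$, they coincide. Otherwise each has at least $r+1$ members, and they differ in at most two members. So the means differ by at most $C/(r+1)$. Proposition~\ref{prop:up} therefore applies with $\gamma(t)=\Delta/(t+\Delta)$ and with $B$ depending only on $\Theta$. Here $T_0\le2\Delta/(c_0h^2)$, and
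\[
\frac1h\int_h^{T_0}\delta\le\frac\Delta h\log\Big(1+\frac{T_0}\Delta\Big)+\log\frac{T_0}h\le C\frac\Delta h\log\frac2h .
\]

(b) Constants may now depend on $\kappa$. Normalize $\|u_0\|_p=1$. Choose $\beta>0$ and $\varrho<1$ with $e^{\kappa\beta}<\varrho(1+\beta)$. Put $\sigma=\beta/h$, and let $[x]$ be the $L_p$ norm of $e^{-\sigma t}x$ on an arbitrary finite interval $[0,T]$. From \eqref{eq:loop},
\begin{equation}\label{eq:int}
|a_i(t)|\le C\int_0^t|u_i| .
\end{equation}
Integration has norm at most $1/\sigma$ with respect to $[\cdot]$. Thus $[a_i]\le Ch[u_i]$, $[\dot q_i]\le Ch^2[u_i]$ and $[q_i]\le Ch^3[u_i]$. Substitution in \eqref{eq:loop} gives
\[
(1+\beta)[u_i]\le[u_{i-1}]+Ch^2\big([u_{i-1}]+[u_i]\big).
\]
For small $h$, it follows that $[u_i]\le(\varrho e^{-\kappa\beta})^i$.

On $[0,t_i]$ we have $e^{\sigma t}\le e^{\kappa\beta i}$. So $u_{i-1}$ and $u_i$ have $L_p$ norm at most $C\varrho^i$ on this interval, and $L_1$ norm at most $Ci\sqrt h\,\varrho^i$. By \eqref{eq:int} and integration of \eqref{eq:loop}, the signals $a_{i-1}$, $a_i$, $e_i$, $\dot e_i$ and $hu_i$ are bounded there by $Ci^4\sqrt h\,\varrho^i$. The same bound holds for
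\[
\ddot e_i=a_{i-1}-a_i-h(u_i-a_i)/\bar\tau_i,
\]
including its value just after the switch at $t_i$. After $t_i$, vehicles $i-1$ and $i$ both use $\theta_1$, so \eqref{eq:err} is unforced and exponentially stable. Hence $\|\ddot e_i\|_p\le Ci^5\sqrt h\,\varrho^i$. Finally, $\|a_1\|_p\le1$, and \eqref{eq:link} gives $\|a_i\|_p\le\|a_{i-1}\|_p+\|\ddot e_i\|_p$. Summing over $i$ proves the claim.
\end{proof}

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold. For fixed $\kappa>0$ and $p\in\{2,\infty\}$,
\[
\lim_{h\to0}G_p^\star(h,\kappa h)=\begin{cases}1,&\kappa<1,\\ \infty,&\kappa>1.\end{cases}
\]
For sufficiently small $h$ and all $\Delta\ge2h$,
\[
c\,\frac\Delta h\log\frac1h\le\log G_2^\star(h,\Delta)\le C\,\frac\Delta h\log\frac1h .
\]
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:all} and~\ref{thm:design} with $G_p\ge1$. For $\Delta\ge2h$, use $\Lambda\le2h/(\Delta-h)\le4h/\Delta$.
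\end{proof}

\begin{remark}[Scope of the lower bounds]
Theorems~\ref{thm:low} and~\ref{thm:all} measure the cost of generating the group model online while keeping the law \eqref{eq:loop}. They do not apply to a common model fixed in advance, or to the decoupling laws of \cite{lefeber,wijnbergen}. Within \eqref{eq:loop}, Corollary~\ref{cor} describes a race. A maneuver advances by one vehicle every $h$ seconds, and no local protocol keeps the gain bounded as $h\to0$ if parameters travel slower by a fixed factor.
\end{remark}

\section{Numerical example}\label{sec:num}

The loop factor \eqref{eq:g} is far from one for ordinary parameters. Take $k=0.4$, $\tau^-=0.05$, $\tau^+=0.3$, $d^-=0.23$ and $d^+=1.4$. Each value appears in Table~I of \cite{liu}, although the combinations differ. All four types in \eqref{eq:types} are stable, since $K_d-k\tau\ge0.11$, and
\[
g=\frac{0.21\cdot1.28}{0.11\cdot1.38}\approx1.77 .
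\]
Let single vehicles cycle through the four types, with parameters frozen at their initial values. By \eqref{eq:frozen}, each cycle multiplies the amplitude at $\omega\approx0.63$\,rad/s by $g/(1+0.4h^2)^2$. At the two headways used in \cite{liu}, this factor is about $1.24$ for $h=0.7$ and $1.65$ for $h=0.3$. Over twenty followers, the amplification is about $2.9$ and $12.2$, respectively.

These figures illustrate the mechanism only. The theorems have unoptimized constants and use long platoons, with $O(1/(\mu h^5))$ vehicles in Theorem~\ref{thm:low}. They make no prediction about the short platoons simulated in \cite{liu}.

\section{Conclusions and future work}\label{sec:concl}

This work quantified the worst-case transient of the linear self-organizing platoon \eqref{eq:loop} at small headway. With a fixed consensus gain, the logarithm of the $L_2$ gain has order $h^{-3}$. With a fixed relay period $\Delta$, the best $\Delta$-local protocol has order $h^{-1}\log(1/h)$, and window averaging attains it. When $\Delta$ is a fixed multiple of $h$, the best gain tends to one for $\Delta<h$ and diverges for $\Delta>h$.

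The critical case $\Delta=h$ remains open. So do matching upper bounds on the peak gain, both for average consensus and for $\Delta>h$. It would also be useful to know how much of the amplification survives when the vehicles are ordered at random.

\end{document}
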